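# Short Proofs of Hardness and Rounding Bounds for Network Response Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Gionis and Rousu showed that finding the highest-scoring response of a network to an action is **NP**-hard. We prove this by a single reduction from satisfiability. Its correctness rests on one inequality, $\binom k2\ge k-1$, and the only result we import is Cook's theorem. The reduction covers both inference modes of the model, on acyclic networks with scores in $\{-1,0,1\}$.

We also give a short proof of the accompanying $0.796$ guarantee for rounding the semidefinite relaxation of the node-labelling problem. This guarantee requires nonnegative scores, and we show that it fails without that assumption. Our proof replaces the three-variable minimization of Goemans and Williamson by a tangent line and a factorization.

## 1. Introduction

When a story or a product reaches a social network, some nodes pass it on and others do not. Classical models describe this process by influence parameters attached to the edges (Kempe et al., 2003). In the SPIN model of Su et al. (2014), the edge scores also depend on the action that is spreading, and the predicted response is the subnetwork of largest total score. The main theoretical result of that work, its Lemma 1, is that computing this prediction is **NP**-hard. The authors complement it with a semidefinite programming (SDP) algorithm, for which they state an approximation ratio of $0.796$.

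Their hardness proof reduces from MAX-CUT. As they point out, MAX-CUT is a special case of the inference problem, so the difficulty lies in the hardness of MAX-CUT itself. The usual proofs of that fact pass from satisfiability to 3-SAT, then to MAX-2-SAT or not-all-equal satisfiability, and then to cuts (Garey et al., 1976; Papadimitriou, 1994).

Shorter routes are known for general quadratic functions of binary variables. The shortest we know, and the closest to ours, combines the clique reduction of Karp (1972) with a penalty formulation of independent sets (Choi, 2010; see also Krüger & Mauerer, 2020). It has one node for each occurrence of a literal, and it penalizes pairs that share a clause or contradict each other. One then argues that some optimum incurs no penalty, and that the literals it selects extend to a truth assignment. Other encodings use fewer nodes, but start from 3-SAT and require a clause gadget to be checked case by case (see Nüßlein et al., 2023). All of these express clauses through auxiliary variables, an idea developed systematically under the name *quadratization* (Rosenberg, 1975; Boros & Gruber, 2014).

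We keep the occurrence nodes of Karp and the within-clause penalties of Choi, and we let the network carry the truth assignment as well. An edge leaving an active node is labelled according to the state of its head, so a single edge can test a literal. The clauses then need no edges between them, and every labelling already contains an assignment. There is no optimum to repair and no consistency to verify. What remains is to count the score of one clause.

The ratio $0.796$ comes from an inequality on three unit vectors, due to Goemans & Williamson (1995) in their study of directed cuts. They prove it by minimizing a function over the polytope of possible triples of angles, treating the faces and the interior critical points separately. Better ratios are known from stronger relaxations and computer-assisted analysis (Brakensiek et al., 2022). We keep the original algorithm and prove the inequality directly, which gives the guarantee for nonnegative scores.

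## 2. Preliminaries

We use the model of Su et al. (2014). A *network* is a directed graph $G=(V,E)$ with a root $r$ that has an edge to every other node and no incoming edge. A *labelling* $y$ marks each node as active ($\mathtt p$) or inactive ($\mathtt n$), with $y_r=\mathtt p$. An edge $(u,v)$ inherits the label $y_{uv}=y_uy_v$. The active nodes induce a subgraph $H_y$, which is a *response network* if it is acyclic.

An action $\mathbf a$ with features $\phi(\mathbf a)$ and a weight vector $\mathbf w$ determine the edge scores
$$s_\sigma(e)=\sum_i w_{i,e,\sigma}\,\phi_i(\mathbf a),\qquad \sigma\in\{\mathtt{pp},\mathtt{pn},\mathtt{nn}\}.$$
The label $\mathtt{np}$ scores zero. Every table of scores arises in this way: take one feature $\phi_1(\mathbf a)=1$ and put $w_{1,e,\sigma}=s_\sigma(e)$. We therefore describe instances by their scores.

The *inference problem* asks for a response network $H_y$ that maximizes
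$$F(y)=\sum_{e\in E}s_{y_e}(e).\tag{1}$$
The *negative-feed mode* uses all three scores, and the *activation mode* is the case $s_{\mathtt{nn}}=0$.

We use one external result: deciding whether a Boolean formula in conjunctive normal form is satisfiable is **NP**-complete (Cook, 1971).

## 3. Inference of network responses

### 3.1. Hardness of the inference problem

**Theorem 1** *The inference problem is* **NP***-hard in both modes, even when the network is acyclic and all scores lie in $\{-1,0,1\}$.*

*Proof.* Given a formula with $m$ clauses, create a node for each variable and a *witness* node for each occurrence of a literal in a clause. Add the root with its edges, and the following further edges.

- Each witness has an edge to its variable, with $s_{\mathtt{pp}}=1$ if the literal is positive and $s_{\mathtt{pn}}=1$ if it is negated.
- Each witness has an edge to every later witness of the same clause, with $s_{\mathtt{pp}}=-1$.

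All other scores are zero, so the instance belongs to both modes. It is built in polynomial time. The network is acyclic, so every labelling gives a response network.

Read the active variables as true and the inactive ones as false. If a clause has $k$ active witnesses, $t$ of which stand for true literals, then the edges leaving its witnesses score
$$t-\binom k2 .$$
For a false clause $t=0$, so this is at most $0$, with equality when no witness is active. For a true clause it is at most $k-(k-1)=1$, with equality when the only active witness is that of one true literal.

Different clauses have disjoint sets of witnesses. Hence, for each truth assignment, the best score is the number of clauses it satisfies. A maximizer of (1) therefore has score $m$ if and only if the formula is satisfiable. ∎

**Other forms of the score.** The signs and labels used above are not essential. Write $[\cdot]$ for an indicator. For an edge $(u,v)$ with $u\ne r$, each of the three expressions
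$$[y_{uv}=\mathtt{pp}]+[y_{uv}=\mathtt{pn}]\;=\;[y_{ru}=\mathtt{pp}]\;=\;1-[y_{ru}=\mathtt{pn}]$$
indicates that $u$ is active. This has two consequences.

First, each reward $[y_{uv}=\mathtt{pn}]$ can be replaced by $[y_{ru}=\mathtt{pp}]-[y_{uv}=\mathtt{pp}]$ without changing $F$. The problem thus stays hard if the sum (1) runs only over the edges of $H_y$.

Alternatively, each penalty $-[y_{uv}=\mathtt{pp}]$ can be replaced by $[y_{uv}=\mathtt{pn}]+[y_{ru}=\mathtt{pn}]$, which adds $1$ to $F$. The problem thus stays hard for nonnegative integer scores. On these instances nothing is gained by discarding an edge between active nodes together with its score, and activating the nodes in topological order retains all such edges. So the problem also stays hard if one may choose an activation order, and only the $\mathtt{pp}$ edges that respect it are scored.

### 3.2. Rounding the SDP relaxation

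The SDP algorithm of Su et al. addresses the maximization of (1) over all labellings, with no acyclicity constraint. For unit vectors define
$$Q(\mathbf u_1,\mathbf u_2,\mathbf u_3)=\tfrac14\,(1+\mathbf u_1\cdot\mathbf u_2+\mathbf u_1\cdot\mathbf u_3+\mathbf u_2\cdot\mathbf u_3).$$
In dimension one, $Q$ is the indicator that its three arguments agree. The relaxation chooses a reference unit vector $\mathbf v_0$ and a unit vector $\mathbf v_u$ for each node, so as to maximize
$$
\begin{aligned}
R=\sum_{e=(u,v)\in E}\big[\,&s_{\mathtt{pp}}(e)\,Q(\mathbf v_0,\mathbf v_u,\mathbf v_v)+s_{\mathtt{pn}}(e)\,Q(\mathbf v_0,\mathbf v_u,-\mathbf v_v)\\
&+s_{\mathtt{nn}}(e)\,Q(\mathbf v_0,-\mathbf v_u,-\mathbf v_v)\,\big].
\end{aligned}\tag{2}
$$
This is a semidefinite program in the Gram matrix of the vectors. Setting $\mathbf v_r=\mathbf v_0$ keeps the root active, and the analysis is the same with or without this constraint. One-dimensional solutions are labellings, so the optimum $Z_R$ of (2) is at least the best score $Z^*$ of a labelling.

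To round a solution, draw a standard Gaussian vector $\mathbf g$ and activate $u$ when $\mathbf g\cdot\mathbf v_u$ and $\mathbf g\cdot\mathbf v_0$ have the same sign. Let $Z$ be the score of the resulting labelling.

**The constant.** We need an angle $\tau\in(0,\pi/3)$ such that
$$\sin\tau\ge\tfrac34\qquad\text{and}\qquad 1+3\cos\tau\le(2\pi-3\tau)\sin\tau.\tag{3}$$
Take $\tau=0.9269$. Five terms of each Taylor series give $0.79976<\sin\tau<0.79977$ and $\cos\tau<0.60032$. Hence
$$1+3\cos\tau<2.801<3.5024\cdot0.79976<(2\pi-3\tau)\sin\tau,$$
so (3) holds. Put $\alpha=2/(\pi\sin\tau)$. The upper bound on $\sin\tau$ gives $\alpha>0.796$.

The next inequality is that of Goemans & Williamson (1995), as is the identity (4) with which its proof begins. Our argument differs from theirs after that point.

**Lemma 2** *Let $\mathbf u_1,\mathbf u_2,\mathbf u_3$ be unit vectors, and let $P$ be the probability that the three numbers $\mathbf g\cdot\mathbf u_i$ have the same sign. Then $P\ge\alpha\,Q(\mathbf u_1,\mathbf u_2,\mathbf u_3)$.*

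*Proof.* Let $\theta_1\le\theta_2\le\theta_3$ be the pairwise angles. The hyperplane normal to $\mathbf g$ separates two vectors at angle $\theta$ with probability $\theta/\pi$, because the projection of $\mathbf g$ on a plane containing them has a uniformly random direction. Of the three pairs, it separates either none or exactly two. Therefore
$$\theta_1+\theta_2+\theta_3=2\pi(1-P).\tag{4}$$
Since no pair is separated alone, we also have $\theta_3\le\theta_1+\theta_2$. Our goal is to show
$$4Q=1+\cos\theta_1+\cos\theta_2+\cos\theta_3\le2\pi P\sin\tau .$$

*Suppose $\theta_3\le2\pi/3$.* The function $\cos\theta+\theta\sin\tau$ has derivative $\sin\tau-\sin\theta$, so its maximum on $[0,\pi-\tau]$ is at $\tau$. All three angles lie in this interval, which gives the tangent bound $\cos\theta_i\le\cos\tau+(\tau-\theta_i)\sin\tau$. Summing, and using (4) and then (3),
$$4Q\le1+3\cos\tau-(2\pi-3\tau)\sin\tau+2\pi P\sin\tau\le2\pi P\sin\tau .$$

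*Suppose $\theta_3>2\pi/3$.* Put
$$A=\cos\frac{\theta_2-\theta_1}2,\qquad B=\cos\frac{\theta_3}2,\qquad C=\cos\frac{\theta_1+\theta_2}2 .$$
The three arguments are nondecreasing and lie in $[0,\pi]$, so $A\ge B\ge C$. Hence
$$4Q=2B^2+2AC=(A+B)(B+C)-(A-B)(B-C)\le(A+B)(B+C).$$
Here $0\le A+B\le\frac32$, because $0\le B\le\frac12$. By (4), and because the cosine is $1$-Lipschitz,
$$B+C=\cos\frac{\theta_3}2-\cos\Big(\frac{\theta_3}2+\pi P\Big)\le\pi P.$$
Thus $4Q\le\frac32\pi P\le2\pi P\sin\tau$. ∎

**Theorem 3** *Suppose that all scores are nonnegative. Rounding any solution of (2) with value $R$ gives $\mathbb E[Z]\ge\alpha R$, where $\alpha>0.796$. In particular, if $R\ge(1-\epsilon)Z_R$ with $0\le\epsilon\le\alpha$, then*
$$\mathbb E[Z]\ge(\alpha-\epsilon)Z_R\ge(\alpha-\epsilon)Z^*.$$

*Proof.* Almost surely, a score in (2) is collected exactly when the three vectors in its factor $Q$ lie on the same side of the hyperplane. Apply Lemma 2 to each triple, multiply by the nonnegative score, and sum. The last statement follows from $\alpha(1-\epsilon)\ge\alpha-\epsilon$ and $Z_R\ge Z^*\ge0$. ∎

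**The sign assumption.** Su et al. do not state nonnegativity explicitly, but it cannot be omitted. Take two non-root nodes $u,v$, and let $s_{\mathtt{pp}}(u,v)=-1$ be the only nonzero score. Every labelling has score at most $0$. Three coplanar vectors $\mathbf v_0,\mathbf v_u,\mathbf v_v$ at mutual angles $2\pi/3$ have $Q=-1/8$, so $Z_R\ge1/8$. No bound $\mathbb E[Z]\ge cZ_R$ with $c>0$ can hold for this instance.

### 3.3. Loss functions

Training the model requires the response that violates the margin most. This is a maximizer of $F(y)+\ell(y)$, where $\ell(y)$ is the loss of $H_y$ against an observed response.

**Corollary 4** *Let $\ell$ be a loss for which an integer bound $M\ge\max_y|\ell(y)|$ can be computed in polynomial time. Then maximizing $F+\ell$ over response networks is* **NP***-hard in both modes.*

*Proof.* Take the instance of Theorem 1 with any observed response, and multiply its scores by $2M+1$. Distinct values of $F$ now differ by more than $2M$, so every maximizer of $F+\ell$ also maximizes $F$. ∎

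The exponential and diffusion losses of Su et al. satisfy this hypothesis for all fixed values of their parameters. Each is a sum of $|V|+|E|$ weighted indicators. The exponential weights are bounded by a constant. The diffusion weights are $1$ or entries of $\exp(\beta L)$, where $L$ is the adjacency matrix, so they are at most $e^{|\beta||V|}$ in absolute value.

## 4. Discussion

The hardness theorem is due to Su et al. (2014) and the rounding inequality to Goemans & Williamson (1995). Our contribution is in the proofs.

Compared with the route through MAX-CUT, the proof of Theorem 1 removes every intermediate problem. Compared with the reduction of Karp and Choi, which is already short, the saving is smaller: the conflict edges, the removal of penalized pairs from an optimum and the extraction of a consistent assignment all disappear. In their place is an exact statement, that the best score for each assignment is its number of satisfied clauses.

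The proof of Lemma 2 needs neither spherical geometry nor optimization in several variables, and it loses nothing in the constant. The second condition in (3) fails at $0.9$ and holds at $0.9269$, so it is an equality at some $\tau^*$ in between. The proof applies unchanged with $\tau^*$, and three vectors at mutual angle $\tau^*$ attain the resulting bound. The best constant in the lemma is therefore $2/(\pi\sin\tau^*)\approx0.79607$, the value found by Goemans and Williamson.
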